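# When Does the Hewitt–Savage Zero–One Law Hold for Independent Variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hewitt–Savage law says that every permutation-invariant event of an i.i.d. sequence has probability zero or one. Aldous and Pitman (1979) asked when it holds for independent variables with different laws, and answered with a series test when the state space is finite. We treat infinite spaces by reading the variables as comparison data and measuring their connectivity. On countable spaces we give a necessary and sufficient condition: certain conditional variances of occupation counts must diverge. No series test can replace it, since for every $r$ there is a sequence that obeys the law exactly when each term is repeated more than $r$ times. A variant of the construction shows that the necessary condition of Barber, Candès, Ramdas and Tibshirani for the weighted law of large numbers is not sufficient, which they left open. Finally, on small neighborhoods of a convex family of laws on any measurable space, either the Aldous–Pitman test is exact or no series test is.

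## 1. Introduction

Zero–one laws are among the basic tools of probability. Consider independent variables
$$X_1\sim\mu_1,\quad X_2\sim\mu_2,\quad\dots$$
An event is *exchangeable* if permuting finitely many of them does not affect it. When all the laws agree, such events have probability zero or one (Hewitt and Savage, 1955). The problem is to decide from $(\mu_i)$ when this remains true.

The standard approach is to check whether certain series diverge. On finite spaces, Aldous and Pitman (1979) proved that the law holds exactly when
$$\sum_i\min\{\mu_i(A),\mu_i(A^c)\}\in\{0,\infty\}\quad\text{for every measurable }A.\tag{1}$$
We call (1) the *cut test*. It is necessary on every space. For infinite spaces, we ask:

- What is the exact condition?
- Can a better series test express it?
- For which families of laws is the cut test already enough?

Our starting point comes from preference learning. Pukdee, Balcan and Ravikumar (2026) identify Bradley–Terry comparisons with independent draws of a positive and a negative response. They measure the information in such data by its *connectivity*, which depends on both the hypothesis class and the negative distribution. Both dependencies have parallels here. The exact criterion resembles connectivity with an enlarged hypothesis class, and an analogue of the negative distribution determines where the cut test works.

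**Contributions.**

1. **Exact criterion.** On countable spaces, the law is equivalent to divergence of a nonlinear form of connectivity (Theorem 4.3).
2. **No series test.** The law can undergo a phase transition under repetition, which no series test detects (Theorem 5.1).
3. **Weighted sequences.** The last inclusion in the hierarchy of Barber et al. (2024) is strict on every infinite standard Borel space (Theorem 5.3).
4. **Dichotomy.** Near a convex family of laws, if any series test is exact, then so is the cut test (Theorem 6.4).

## 2. Related Work

**Zero–one laws.** The closest work is Aldous and Pitman (1979), who use coupling and also give a stronger sufficient condition on general spaces. As we recall it, that condition, *tameness*, prevents mass from escaping, and they give examples where (1) is insufficient. We have not checked these details against their full text. We therefore claim no novelty for the statement of Theorem 6.3, which we prove as one half of our dichotomy. The reduction of zero–one laws to total variation distances is classical, and Lemma A.4 is a form of the argument of Mineka (1973).

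**Weighted exchangeability.** Barber et al. (2024), extending Lauritzen (1988), place three properties of weight sequences between a sufficient and a necessary series condition. They ask which of the resulting four inclusions are strict on infinite spaces. Tang (2023) gives quantitative versions of the sufficient condition. We settle the fourth inclusion.

**Stability and rigidity.** We use standard closure properties of stable polynomials (Borcea et al., 2009; Wagner, 2011). Predicting one count from the rest of a configuration resembles number rigidity (Ghosh and Peres, 2017). Our examples are in the spirit of the phase transitions for perturbed lattices (Peres and Sly, 2014) and planted paths (Arias-Castro et al., 2008).

## 3. Setup

Let $\mu=(\mu_i)$ be probability measures on a measurable space $S$. Let $\mathcal E_n$ consist of the events invariant under permutations of the first $n$ coordinates. We say that $\mu$ *has HS* if $\bigcap_n\mathcal E_n$ is trivial under $\bigotimes_i\mu_i$.

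For finite $I$, write $N_I=\sum_{i\in I}\delta_{X_i}$ for the counts, and put $N_n=N_{[n]}$. The *overlap* of two laws is $\operatorname{ov}(P,Q)=1-d_{\rm TV}(P,Q)$, the total mass of $P\wedge Q$. The sequence $\mu^{(k)}$ repeats each law $k$ times, with all variables independent. Logarithms are natural.

**Definition 3.1 (Series test).** A series test is a rule whose verdict depends only on which of the sums
$$\sum_{i_1,\dots,i_m\ge1}T(\mu_{i_1},\dots,\mu_{i_m})$$
are zero, which are positive and finite, and which are infinite. Here $m$ ranges over the positive integers and $T$ over all $[0,\infty]$-valued functions.

Such a test may quantify over sets, functions and reference measures. Examples are (1) and the *variance test*, which requires $\sum_i\operatorname{Var}\varphi(X_i)\in\{0,\infty\}$ for every bounded measurable $\varphi$. Repetition multiplies each sum by $k^m$, so every series test gives the same verdict on $\mu$ and $\mu^{(k)}$.

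## 4. What is the exact condition?

In this section $S$ is countable. Drawing two independent responses from each $\mu_i$ gives a comparison graph with weights $c_n(x,y)=\sum_{i\le n}\mu_i(x)\mu_i(y)$. Its Dirichlet form is
$$\sum_{\{x,y\}}c_n(x,y)(\varphi(x)-\varphi(y))^2=\operatorname{Var}\Big(\sum_x\varphi(x)N_n(x)\Big).$$
Up to normalization, this is the numerator in the connectivity of Pukdee et al. Its infimum subject to $\varphi(u)=1$ and $\varphi(v)=0$ is the effective conductance between $u$ and $v$. Equivalently, it is the least mean squared error in predicting $N_n(u)$ by an *affine* function of the counts outside $\{u,v\}$. We allow every predictor.

**Definition 4.1 (Conditional connectivity).** For $u\ne v$, let
$$V_I(u,v)=\operatorname{Var}\big(N_I(u)\mid N_I(w),\ w\notin\{u,v\}\big),\qquad V_n=V_{[n]}.$$

Conditioning makes the original variables dependent. The contest between $u$ and $v$ nevertheless behaves like a collection of independent comparisons. Let $\gamma_I(u,v)$ be the total variation distance between the laws of $N_I+\delta_u$ and $N_I+\delta_v$.

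**Proposition 4.2 (Independent comparisons).** *Given the counts outside $\{u,v\}$, the count $N_I(u)$ is distributed as a sum of independent Bernoulli variables. The best probability of guessing it from those counts is exactly $\gamma_I(u,v)$, and*
$$\mathbb E\,(1+12V_I)^{-1/2}\le\gamma_I\le\mathbb E\min\{1,V_I^{-1/2}\}.$$

**Theorem 4.3 (Exact criterion).** *A sequence on a countable space has HS if and only if $V_n(u,v)\to\infty$ in probability whenever $u\ne v$ and $\mu_i(u)\mu_i(v)>0$ for some $i$.*

*Proofs in Appendix B.*

## 5. Can a series test express it?

### 5.1 A phase transition

List the pairs of positive integers as $\{1,2\},\{1,3\},\{2,3\},\{1,4\},\dots$. Assign to $s\ge1$ the $q$-th pair, where $2^{q-1}$ is the largest power of two dividing $s$. Each pair is then assigned along an infinite arithmetic progression.

Fix $L>1/\log2$. At stage $s$, join the assigned pair by a path of length
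$$\ell_s=\lceil L\log(s+1)\rceil,$$
called *ear $s$*. Its interior vertices are the smallest integers exceeding its endpoints and all vertices of earlier ears. Let $\mu^L$ list, ear by ear, the fair coins $(\delta_x+\delta_y)/2$ on the edges $\{x,y\}$.

Write $b_k$ for the $\operatorname{Bin}(k,\frac12)$ mass function, and set
$$\beta_k=\sum_m\sqrt{b_k(m)b_k(m+1)}.$$

**Theorem 5.1 (Phase transition).** *The numbers $\beta_k$ increase strictly to $1$. The $k$-fold repetition of $\mu^L$ has HS if $L\log(1/\beta_k)<1$, and fails HS if $L\log(1/\beta_k)>1$.*

*Proof in Appendix C.*

Choosing $L$ strictly between $1/\log(1/\beta_r)$ and $1/\log(1/\beta_{r+1})$ gives the following.

**Corollary 5.2.** *For every $r\ge1$ there is a sequence $\mu$ of fair coins on pairs of integers such that $\mu^{(k)}$ has HS exactly when $k>r$. Hence no series test characterizes HS on a countably infinite space.*

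For example, $\beta_1=1/2$ and $\beta_2=1/\sqrt2$. With $L=2$ the sequence fails HS, while two interleaved independent copies of it have HS. In particular, the variance test is not sufficient.

### 5.2 Weighted sequences

Let $S$ be standard Borel and let $\lambda_i:S\to(0,\infty)$ be measurable. A measure $P$ is *admissible* if $0<\int\lambda_i\,dP<\infty$ for all $i$. It then defines laws $\mu_i\propto\lambda_iP$. Barber et al. study the following classes of weights, each defined by a requirement on every admissible $P$:

- $\Lambda_{01}$: the sequence has HS.
- $\Lambda_{\rm LLN}$: for all $i$ and $A$, the probability that $X_i\in A$, given the unordered first $n$ values, tends to $\mu_i(A)$ almost surely.
- $\Lambda_{\rm nec}$: the series in (1) diverges whenever $P(A),P(A^c)>0$.

They prove $\Lambda_{01}\subseteq\Lambda_{\rm LLN}\subseteq\Lambda_{\rm nec}$, with equality on finite spaces (their Theorems 4, 5 and 8). Corollary 5.2 does not suffice here, because the weights must be positive and must work for every base measure.

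**Theorem 5.3.** *On every infinite standard Borel space there are weights $\lambda$ and an integer $r$ with*
$$\lambda\notin\Lambda_{\rm LLN},\qquad\lambda^{(r)}\in\Lambda_{01}.$$
*Consequently $\Lambda_{\rm LLN}\subsetneq\Lambda_{\rm nec}$, and no series test on the weights characterizes $\Lambda_{01}$ or $\Lambda_{\rm LLN}$.*

*Proof in Appendix C.*

## 6. When is the cut test enough?

Now let $S$ be any measurable space. Compare a positive drawn from $\mu_i$ with an independent negative drawn from a law $\nu$ of our choice. As in Pukdee et al., which of the two values is the positive follows a Bradley–Terry model with score $\log(d\mu_i/d\nu)$. We weight each comparison by the probability of its less likely outcome.

**Definition 6.1 (Comparison energy).** Put $\kappa_i=(\nu\otimes\mu_i)\wedge(\mu_i\otimes\nu)$ and
$$\mathcal C_\nu(\varphi)=\sum_i\iint(\varphi(x)-\varphi(y))^2\,\kappa_i(dx,dy).$$

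**Proposition 6.2.** *Suppose every bounded measurable $\varphi$ with $\sup_\nu\mathcal C_\nu(\varphi)<\infty$ is almost surely constant under each $\mu_i$. Then $\mu$ has HS.*

*Proof in Appendix A.*

**Theorem 6.3 (A common negative distribution).** *If $\liminf_i\operatorname{ov}(\mu_i,\nu)>0$ for some law $\nu$, then HS is equivalent to (1).*

The next result shows that this hypothesis is sharp. Write $\mathcal P^\varepsilon$ for the laws within total variation distance $\varepsilon$ of a family $\mathcal P$.

**Theorem 6.4 (Dichotomy).** *Let $\mathcal P$ be a nonempty convex family of laws.*

1. *If $\inf_{m\in\mathcal P}\operatorname{ov}(m,\nu)>0$ for some $\nu$, then for all small $\varepsilon$ the cut test characterizes HS for sequences in $\mathcal P^\varepsilon$.*
2. *Otherwise, for every $\varepsilon>0$ and $r\ge1$, some sequence $\mu$ in $\mathcal P^\varepsilon$ has the property that $\mu^{(k)}$ has HS exactly when $k>r$. No series test characterizes HS on $\mathcal P^\varepsilon$.*

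*Proofs in Appendix D.*

## 7. Discussion

The gap between linear and nonlinear connectivity explains why series tests fail. An ear of length $\ell$ adds order $1/\ell$ to the effective conductance, but its own counts leave a conditional variance whose mean is exponentially small in $\ell$. Repetition multiplies the first quantity by a constant and changes the exponent of the second.

We do not give an exact criterion for arbitrary sequences on uncountable spaces. We also do not know whether convergence in probability in Theorem 4.3 can be replaced by $\mathbb EV_n\to\infty$.

## Appendix A. Common Tools

By backward martingale convergence, HS implies that for every event $A$,
$$\sup_{D\in\mathcal E_n}|\Pr(A\cap D)-\Pr(A)\Pr(D)|\to0.\tag{2}$$

For a finite signed measure $\alpha$ and a finite index set $I$, define
$$\|\alpha\|_I=\sup_F\Big|\int\mathbb EF(x,X_I)\,\alpha(dx)\Big|,$$
where $F:S^{1+|I|}\to[-1,1]$ is measurable and symmetric. Integrating out coordinates shows that this seminorm is nonincreasing in $I$. On countable spaces, $\|\delta_u-\delta_v\|_I=2\gamma_I(u,v)$.

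Call $\alpha$ *invisible* if $\lim_n\|\alpha\|_{(k,n]}=0$ for every $k$. Invisible measures form a linear space closed in total variation.

**Lemma A.1.** *If $f\mu_i$ is invisible for every $i$ and every bounded $f$ with $\int f\,d\mu_i=0$, then HS holds.*

*Proof.* Let $D$ be exchangeable. Let $f_1,\dots,f_k$ be bounded, with some $f_i$ centered. Fix the other coordinates up to $k$ and integrate out those beyond $n$. Then $1_D$ becomes a symmetric function of $x_i,x_{k+1},\dots,x_n$, so
$$\Big|\mathbb E\,1_D\prod_{j\le k}f_j(X_j)\Big|\le\|f_i\mu_i\|_{(k,n]}\prod_{j\ne i}\|f_j\|_\infty\to0.$$
Splitting arbitrary bounded functions into means and centered parts shows that $D$ is independent of $(X_1,\dots,X_k)$ for every $k$. Thus $D$ is independent of itself. ∎

**Lemma A.2.** *For $F$ as above and disjoint blocks $I_s\subseteq I$, put*
$$\varphi(x)=\mathbb EF(x,X_I),\qquad a_s(x,z)=\mathbb E[F(x,X_I)\mid X_{I_s}=z]-\varphi(x),$$
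*where conditioning means integrating out the other coordinates. Then $\sum_s\mathbb E\,a_s(x,X_{I_s})^2\le1$ for every $x$.*

*Proof.* The spaces of centered functions of different blocks are orthogonal, and $a_s(x,X_{I_s})$ is the projection of $F(x,X_I)$ on the $s$-th space. Apply Bessel's inequality. ∎

**Lemma A.3.** *If $\alpha$ is not invisible, there is a measurable $|\varphi|\le1$ with $\int\varphi\,d\alpha>0$ and $\sup_\nu\mathcal C_\nu(\varphi)<\infty$.*

*Proof.* There are $k$, $\eta>0$ and, for every $n>k$, a function $F_n$ for the index set $(k,n]$ whose mean $\varphi_n$ satisfies $\int\varphi_n\,d\alpha\ge\eta$. Use singleton blocks. Symmetry of $F_n$ gives
$$\varphi_n(y)-\varphi_n(x)=a_i(x,y)-a_i(y,x).$$
Since $\kappa_i$ is symmetric and at most $\nu\otimes\mu_i$, Lemma A.2 gives, for every $\nu$,
$$\sum_{k<i\le n}\iint(\varphi_n(x)-\varphi_n(y))^2\,d\kappa_i\le4.\tag{3}$$

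Let $\rho=|\alpha|+\sum_i2^{-i}\mu_i$. By weak compactness in $L^2(\rho)$ and Mazur's lemma, there are $\psi_n\in\operatorname{conv}\{\varphi_m:m\ge n\}$ converging $\rho$-almost everywhere to some $\varphi$. Then $\int\varphi\,d\alpha\ge\eta$, and $\psi_n$ satisfies (3) by convexity.

Both marginals of $\kappa_i$ are at most $\mu_i$, so Fatou's lemma applies for every $\nu$. It gives $\mathcal C_\nu(\varphi)\le4+4k$. ∎

Lemmas A.1 and A.3 prove Proposition 6.2.

**Lemma A.4.** *Let $S$ be countable. If disjoint finite blocks satisfy $\sum_s(1-\gamma_{I_s}(u,v))=\infty$, then $\delta_u-\delta_v$ is invisible.*

*Proof.* Apply Lemma A.2 to the blocks inside $I=(k,n]$. The function $a_s(x,z)$ depends on $z$ only through its counts. For a count vector $d$ of total $|I_s|+1$ containing both $u$ and $v$, symmetry gives
$$\varphi(v)-\varphi(u)=a_s(u,d-\delta_u)-a_s(v,d-\delta_v).$$
Square this identity, multiply by $\min\{\Pr(N_{I_s}+\delta_u=d),\Pr(N_{I_s}+\delta_v=d)\}$, and sum over $d$ and $s$. We obtain
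$$(\varphi(u)-\varphi(v))^2\sum_{I_s\subseteq(k,n]}(1-\gamma_{I_s}(u,v))\le4.$$
The sum diverges as $n\to\infty$. ∎

**Lemma A.5.** *Let $\mu$ be a sequence on a countable set $U$. Suppose all $\delta_u-\delta_v$ are invisible and $\sum_i\mu_i(v)=\infty$ for all $v$. For any laws $(\pi_v)_{v\in U}$ on $S$, the sequence $\tilde\mu_i=\sum_v\mu_i(v)\pi_v$ has HS.*

*Proof.* Integrating each argument of a symmetric function against the kernel $\pi$ gives a symmetric function of labels in $U$. Hence every $\pi_u-\pi_v$ is invisible for $\tilde\mu$.

For $\tilde\mu$ we also have $\mathcal C_{\pi_v}(\varphi)\ge2\operatorname{Var}_{\pi_v}(\varphi)\sum_i\mu_i(v)$. By Lemma A.3, every $\alpha\ll\pi_v$ of total mass zero is therefore invisible.

For bounded centered $f$, the measure $f\tilde\mu_i$ is a convergent linear combination of measures of these two kinds. Apply Lemma A.1. ∎

## Appendix B. Proofs for the Exact Criterion

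**Proof of Proposition 4.2.** A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or setting a variable to a real value, gives a stable or zero polynomial (Wagner, 2011, Lemma 2.4).

Fix counts $c$ outside $\{u,v\}$ that have positive probability, and let $W$ be their finite support. The polynomial
$$\prod_{i\in I}\ \sum_{x\in W\cup\{u,v\}}\mu_i(x)z_x$$
is stable. Differentiate $c(w)$ times in $z_w$ and set $z_w=0$, for each $w\in W$. Then set $z_v=1$. The result is a positive multiple of the conditional generating function of $N_I(u)$. It is stable with nonnegative coefficients, so its roots are real and nonpositive. It therefore factors into Bernoulli generating functions.

In particular, the conditional mass function $p_c$ is unimodal. Hence
$$\gamma_I=\mathbb E\,\tfrac12\sum_m|p_c(m)-p_c(m-1)|=\mathbb E\max_mp_c(m),$$
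which is the best guessing probability.

Let $M=\max_mp_c(m)$ and let $V$ be the variance of $p_c$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $M$. Such a density has variance at least $1/(12M^2)$, so $M\ge(1+12V)^{-1/2}$.

The characteristic function of a Bernoulli sum has modulus at most $e^{-2V\theta^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives $M\le\sqrt{\pi/(8V)}\le V^{-1/2}$. ∎

**Proof of Theorem 4.3.** By Proposition 4.2, $V_n(u,v)\to\infty$ in probability exactly when $\gamma_{[n]}(u,v)\to0$.

($\Rightarrow$) Suppose $\mu_i(u)\mu_i(v)>0$. By (2), the laws of $N_n$ given $X_i=u$ and given $X_i=v$ approach each other in total variation. Their distance is $\gamma_{[n]\setminus\{i\}}\ge\gamma_{[n]}$.

($\Leftarrow$) Fix $k$ and a value $y$ of $N_k$ with positive probability. One way to guess $N_n(u)$ is to assume $N_k=y$ and use the best rule for the indices $(k,n]$. Thus
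$$\gamma_{[n]}\ge\Pr(N_k=y)\,\gamma_{(k,n]}.$$
It follows that $\delta_u-\delta_v$ is invisible whenever $u$ and $v$ lie in the support of one $\mu_i$. Every centered $f\mu_i$ is a convergent combination of these differences, so Lemma A.1 applies. ∎

## Appendix C. Proofs for the Phase Transition

We first record two properties of the ears.

**Shifting.** Let an ear have vertices $v_0,\dots,v_\ell$. Suppose $k_t$ variables take values on the edge $\{v_{t-1},v_t\}$, and $K_t$ of them choose $v_t$. The counts determine $K$. The count at an interior vertex $v_t$ is $K_t+k_{t+1}-K_{t+1}$, so the interior counts alone determine $K$ up to a common integer shift. Adding one to every $K_t$ changes the counts by $\delta_{v_\ell}-\delta_{v_0}$.

**Peeling.** The interior of an ear meets no earlier ear. Suppose we have, for each ear, a rule that guesses $K$ from its interior counts. Given the total counts of the first several ears, apply the rule to the last ear, subtract the counts it implies, and continue backward. If all variables lie on their own edges and all guesses are correct, this recovers the counts of the remaining variables. The procedure is a symmetric function of the observations.

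### Proof of Theorem 5.1

**Step 1: The numbers $\beta_k$.** Since $b_{k+1}(m)=\frac12(b_k(m)+b_k(m-1))$, Cauchy–Schwarz gives
$$\sqrt{b_{k+1}(m)b_{k+1}(m+1)}\ge\tfrac12\sqrt{b_k(m)b_k(m+1)}+\tfrac12\sqrt{b_k(m-1)b_k(m)}.$$
The inequality is strict at $m=0$, so $\beta_k<\beta_{k+1}\le1$. Also $\beta_k=\mathbb E\sqrt{(k-K)/(K+1)}$ for $K\sim b_k$. The law of large numbers and Fatou's lemma give $\beta_k\to1$.

Write $b=b_k$ below. Within an ear, the $K_t$ are independent with law $b$.

**Step 2: Failure of HS.** Guess the most probable $K$ consistent with the interior counts. By Markov's inequality, the shift by $j$ is at least as probable as the truth with probability at most $h(j)^\ell$, where
$$h(j)=\sum_m\sqrt{b(m)b(m+j)}.$$
As a convolution of log-concave sequences, $h$ is log-concave. It is also even, and it vanishes for $|j|>k$. Hence ear $s$ is guessed incorrectly with probability at most $2k\beta_k^{\ell_s}$.

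If $L\log(1/\beta_k)>1$, choose $s_0\ge1$ so that these bounds sum to at most $1/4$ over $s>s_0$. Let $A$ be the event that vertex $1$ has an even count in the first $s_0$ ears. Then $\Pr(A)=1/2$.

For arbitrarily large $n$, peeling gives $D_n\in\mathcal E_n$ with $\Pr(A\triangle D_n)\le1/4$. Under HS, (2) would force this probability to tend to $1/2$.

**Step 3: HS.** Let $I_s$ index the variables of ear $s$, with endpoints $u,v$ and length $\ell$. By shifting,
$$1-\gamma_{I_s}(u,v)\ge\sum_{m\in\mathbb Z^\ell}\min\Big\{\prod_tb(m_t),\prod_tb(m_t+1)\Big\}=\beta_k^\ell\,\mathbb E\,e^{-|Y_1+\dots+Y_\ell|/2}.$$
Here the $Y_t$ are independent copies of $\log\frac{k-m}{m+1}$, where $m\in\{0,\dots,k-1\}$ has mass $\sqrt{b(m)b(m+1)}/\beta_k$.

The reflection $m\mapsto k-1-m$ shows that $\mathbb EY_t=0$, and $|Y_t|\le\log k$. By Jensen's inequality, the right side is at least
$$\beta_k^\ell\,k^{-\sqrt\ell/2}=s^{-L\log(1/\beta_k)+o(1)}.$$
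If $L\log(1/\beta_k)<1$, this has infinite sum along every arithmetic progression. By Lemma A.4 all $\delta_u-\delta_v$ are invisible, and Lemma A.1 gives HS. ∎

### Proof of Theorem 5.3

**Step 1: Construction.** Partition $S$ into nonempty Borel sets $B_1,B_2,\dots$. Our weights are constant on these sets, so we describe them on the labels $v\in\mathbb N$.

Use the ears with a large constant $L$. Start with $\lambda_1\equiv1$. Then, ear by ear, for each edge $\{v_{t-1},v_t\}$ and each integer $|j|\le\ell$, include the weight
$$w(v_{t-1})=\min\{1,2^{-j}\},\qquad w(v_t)=\min\{1,2^j\},\qquad w=2^{-\ell}\text{ elsewhere}.$$
For every vertex of the ear, one of these weights equals $1$ there and $2^{-\ell}$ everywhere else. We call it a *spike* at that vertex.

**Step 2: The law of large numbers fails.** Let $P$ give $B_v$ mass $p(v)=1/(v(v+1))$. The endpoints of ear $s$ are at most $s+1$. By induction, all its vertices are at most
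$$s+1+\sum_{a\le s}(\ell_a-1)\le2s\ell_s.$$
Write $\ell=\ell_s$. Each weight of this ear has integral at least $1/(8s^2\ell^2)$, and there are at most $3\ell^2$ weights. So the probability that some variable falls off its own edge is at most $24s^2\ell^42^{-\ell}$.

Condition on none doing so. The variables remain independent, and on edge $t$ their odds are $o_j=2^jp(v_t)/p(v_{t-1})$. Therefore
$$\operatorname{Var}K_t\le\sum_j\min\{o_j,1/o_j\}\le4.$$
Under this conditioning, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_t(K_t-\mathbb EK_t)\Big|\ge\ell/2\Big)\le2e^{-3\ell/100}.$$
A common shift changes $\sum_tK_t$ by a multiple of $\ell$. Outside this event, choosing the shift with sum closest to the mean therefore recovers $K$.

For large $L$, the two failure bounds sum over all ears to at most $1/4$. These failures are independent of $X_1$, and vertices $1,2$ are never interior. For arbitrarily large $n$, peeling thus gives a symmetric event $D_n$ of $X_1,\dots,X_n$ with
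$$\Pr(D_n\mid X_1\in B_1)\ge\tfrac34,\qquad\Pr(D_n\mid X_1\in B_2)\le\tfrac14.$$
If $\lambda\in\Lambda_{\rm LLN}$, both probabilities would be $\Pr(D_n)+o(1)$. Hence $\lambda\notin\Lambda_{\rm LLN}$.

**Step 3: Repetition gives HS for every base measure.** Put $\beta_0=0$. Choose $r$ so large that $\theta=\mathbb E\beta_M$, with $M\sim\operatorname{Bin}(r,\frac12)$, satisfies $\theta^{2L}\ge e^{-1}$.

Every admissible $P$ is finite, so normalize it and put $p(v)=P(B_v)$. Fix distinct $u,v$ of positive mass and an ear $s$ joining them. Let $I_s$ index its variables in $\lambda^{(r)}$. There are two cases.

*Some ear vertex has mass at most $2^{-\ell}$.* Its spike has integral at most $2\cdot2^{-\ell}$, so the corresponding label law dominates $p/2$. Considering this variable alone gives
$$1-\gamma_{I_s}(u,v)\ge\tfrac12\min\{p(u),p(v)\}.$$

*Every ear vertex has mass greater than $2^{-\ell}$.* For an edge $\{x,y\}$ with $p(x)\le p(y)$, choose $0\le j<\ell$ with $p(x)\le2^{-j}p(y)<2p(x)$. The weight equal to $1$ at $x$ and $2^{-j}$ at $y$ has integral at most $4p(x)$. Its law gives each endpoint mass at least $1/4$. It is therefore an equal mixture of the fair coin on the edge and another law.

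Let $M_t$ count how many of the $r$ copies of this law use the coin on edge $t$. Condition on these choices and on all other variables. By shifting, the Hellinger affinity between $N_{I_s}+\delta_u$ and $N_{I_s}+\delta_v$ is $\prod_t\beta_{M_t}$. Affinity is jointly concave, so without conditioning it is at least $\theta^\ell$. Overlap is at least half the squared affinity, which gives
$$1-\gamma_{I_s}(u,v)\ge\tfrac12\theta^{2\ell}\ge\frac{\theta^2}{2(s+1)}.$$

The smaller of the two bounds has infinite sum over the ears joining $u$ and $v$. By Lemma A.4, $\delta_u-\delta_v$ is invisible. Each of the infinitely many spikes at $v$ gives it probability at least $p(v)$. Lemma A.5, on the support of $p$ and with $\pi_v=P(\cdot\mid B_v)$, now gives HS.

Thus $\lambda^{(r)}\in\Lambda_{01}\subseteq\Lambda_{\rm nec}$. Membership in $\Lambda_{\rm nec}$ is unaffected by repetition, so $\lambda\in\Lambda_{\rm nec}\setminus\Lambda_{\rm LLN}$. ∎

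## Appendix D. Proofs for General Spaces

### Proof of Theorem 6.3

If the series in (1) is positive and finite, then $\sum_i(1_A(X_i)-\mu_i(A))$ converges almost surely and in $L^2$. The limit is exchangeable and has positive variance, so HS fails. For the converse, assume (1).

**Step 1: Reductions.** Discard the laws that take only the values $0$ and $1$. They contribute nothing to (1), and their centered measures $f\mu_i$ vanish. A measure invisible for a subsequence is invisible for the full sequence. If any law remains, (1) forces infinitely many to remain.

Replace $\nu$ by $\frac12(\nu+\sum_i2^{-i}\mu_i)$. Then each $\mu_i$ has a density $p_i$, and all overlaps are at least some $\delta>0$.

Every measurable subset of $\{\sum_ip_i\le M\}$ has a finite cut series. By (1), it has measure $0$ or $1$ under each $\mu_i$. After the discarding above, this forces $\{\sum_ip_i\le M\}$ to be null for every $\mu_i$.

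We may therefore condition $\nu$ on $\{\sum_ip_i=\infty\}$, which does not reduce the overlaps. With the new densities, $q_i=\min\{p_i,1\}$ satisfies
$$\int q_i\,d\nu\ge\delta,\qquad\sum_iq_i=\infty\quad\nu\text{-almost everywhere}.$$

**Step 2: Finite energy leaves finitely many cells.** Let $\varphi$ be bounded with $\mathcal C_\nu(\varphi)<\infty$. The density of $\kappa_i$ with respect to $\nu\otimes\nu$ is $\min\{p_i(x),p_i(y)\}\ge q_i(x)q_i(y)$. If $c_i$ is the $q_i$-weighted mean of $\varphi$, then
$$2\delta\sum_i\int q_i(\varphi-c_i)^2\,d\nu\le\mathcal C_\nu(\varphi)<\infty.$$
Since $\sum_iq_i=\infty$, the value $\varphi(x)$ is a subsequential limit of $(c_i)$ for almost every $x$.

For any such limit $c$, we have $\int q_i(\varphi-c)^2d\nu\to0$ along a subsequence. For each $t>0$,
$$\delta\le\nu(|\varphi-c|\le t)+t^{-2}\int q_i(\varphi-c)^2\,d\nu.$$
Hence $\nu(\varphi=c)\ge\delta$, and $\varphi$ has at most $1/\delta$ essential values.

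Choose such a $\varphi$ with the most values, and let $B_1,\dots,B_m$ be its level sets. Every other bounded finite-energy $\psi$ is almost everywhere constant on each cell, since otherwise $\varphi+t\psi$ would have more values for small $t$. By Lemma A.3,
$$\alpha\ll\nu\ \text{ and }\ \alpha(B_j)=0\text{ for all }j\quad\Longrightarrow\quad\alpha\text{ is invisible}.\tag{4}$$

**Step 3: Joining cells.** Put $\nu_j=\nu(\cdot\mid B_j)$. Join distinct cells $j,l$ if $w_i=\min\{\mu_i(B_j),\mu_i(B_l)\}$ has infinite sum. We claim that $\nu_j-\nu_l$ is then invisible.

Fix $k$ and a finite set $J$ of indices $i>k$ with $w_i>0$. Write $\mu_{ij}=\mu_i(\cdot\mid B_j)$. Apply Lemma A.2 with $I=(k,n]$ and singleton blocks. The function $G_i(x,y)=\varphi(x)+a_i(x,y)$ is symmetric, and for every $y$,
$$\Big|\int G_i(x,y)\,\alpha(dx)\Big|\le\|\alpha\|_{(i,n]}.$$

By (4), $\mu_{ij}-\nu_j$ and $\mu_{il}-\nu_l$ are invisible. Thus both $\iint G_i\,d\nu_j\,d\mu_{il}$ and $\iint G_i\,d\nu_l\,d\mu_{ij}$ equal $\iint G_i\,d\nu_j\,d\nu_l+o(1)$ as $n\to\infty$, uniformly in $F$ and $i\in J$. Subtracting gives
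$$\int\varphi\,d(\nu_l-\nu_j)=\iint a_i\,d\nu_j\,d\mu_{il}-\iint a_i\,d\nu_l\,d\mu_{ij}+o(1).$$

Jensen's inequality and Lemma A.2 give $\sum_{i\in J}w_i(\iint a_i\,d\nu_j\,d\mu_{il})^2\le1$, and likewise with $j,l$ exchanged. Therefore
$$\lim_n\|\nu_j-\nu_l\|_{(k,n]}^2\le4\Big/\sum_{i\in J}w_i.$$
Enlarging $J$ proves the claim.

**Step 4: Conclusion.** Let $B$ be the union of a connected component of joined cells. Its cut series is at most the sum of the series $\sum_iw_i$ over pairs of cells separated by $B$. It is therefore finite, and so zero by (1). Each $\mu_i$ is consequently carried by one component.

For centered $\alpha=f\mu_i$, the measure $\alpha-\sum_j\alpha(B_j)\nu_j$ is invisible by (4), and $\sum_j\alpha(B_j)\nu_j$ is invisible by Step 3. Lemma A.1 gives HS. ∎

### Proof of Theorem 6.4

In the first case, let the infimum be $\delta$. Every law in $\mathcal P^\varepsilon$ has overlap at least $\delta-\varepsilon$ with $\nu$, so Theorem 6.3 applies for $\varepsilon<\delta$.

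In the second case, assume $\varepsilon<1$ and set $\varepsilon_j=2^{-j-1}\varepsilon$. Pick $m_1\in\mathcal P$ and put $A_1=S$. Inductively choose $m_j\in\mathcal P$ whose overlap with the average of $m_1,\dots,m_{j-1}$ is at most $\varepsilon_j/j$. The Hahn decomposition gives a set $A_j$ with
$$m_j(A_j^c)\le\varepsilon_j,\qquad m_i(A_j)\le\varepsilon_j\quad(i<j).$$
The sets $B_j=A_j\setminus\bigcup_{l>j}A_l$ are disjoint, and $m_j(B_j)\ge1-\varepsilon$. Put $\pi_j=m_j(\cdot\mid B_j)$.

Take the coin sequence of Corollary 5.2 and replace each $(\delta_u+\delta_v)/2$ by $(\pi_u+\pi_v)/2$. By convexity, these laws lie in $\mathcal P^\varepsilon$.

For $k\le r$, the cell labels of the $k$-fold repetition already have a nontrivial exchangeable event. For $k>r$, Step 3 of the proof of Theorem 5.1 shows that all $\delta_u-\delta_v$ are invisible. Every vertex lies on infinitely many edges, so Lemma A.5 gives HS. ∎
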